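# A Short Proof of the Minimum Variance Consistent Sampling Theorem in the Noisy Under-Determined Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Hirabayashi's theorem on consistent reconstruction from noisy under-determined samples. The setting is the original one: there are finitely many sampling and reconstruction functions, every signal has a consistent reconstruction, and the noise has zero mean and an arbitrary, possibly singular, covariance matrix. The theorem describes all unbiased linear reconstructions of minimum variance in a given complementary subspace L, and then all L for which this variance is smallest. We split the covariance matrix into rank-one terms. The variance then becomes a sum of squares in which each term is either forced or can be made zero. The optimal matrices, the optimal subspaces, both minimum values, and the uniqueness criterion all follow from this sum. No form of the Gauss–Markov theorem is assumed.**

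## I. Introduction

A reconstruction is called consistent if sampling it returns the samples of the input. Unser and Aldroubi [1] identified consistent reconstruction with an oblique projection, and Eldar [2] treated redundant samples. When the reconstruction space contains nonzero signals whose samples all vanish, consistency leaves the answer undetermined. Hirabayashi and Unser [3] resolved this by reconstructing within a complement L of those signals, and Dvorkind and Eldar [4] selected L by a minimax criterion.

Hirabayashi [5] selected L by its sensitivity to noise. His result has three parts: the minimum variance reconstructions for fixed L, the subspaces L that minimize this minimum, and the condition for the best L to be unique. The proofs are omitted from [5]. There is a journal version [6], of which we have seen only the abstract, so we cannot compare with its arguments line by line.

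The first part is an instance of best linear unbiased estimation with a singular covariance matrix, for which the closest earlier works are Albert [7] and Rao [8]. In particular, the noise suppression matrix of [5] is a form of the one in Albert's estimator. The usual route through that theory characterizes optimality by a matrix equation and then solves the equation with generalized inverses. After that, the optimization over L and its equality case still have to be done.

In this paper, one decomposition of the noise handles all three parts. We write the covariance matrix as $\sum_j \boldsymbol q_j\boldsymbol q_j^*$, where each $\boldsymbol q_j$ either is the sample vector of a signal or is annihilated by the noise suppression matrix. On vectors of the first kind, an unbiased reconstruction has no freedom. On those of the second kind, the best output is zero. Both minimizations can therefore be done term by term, with no optimality equation, Lagrange multiplier, or case distinction on ranks. Establishing the decomposition takes one line of matrix calculation, Eq. (9) below.

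The ingredients are classical. The subspace that defines the decomposition is the one in Krein's formula for the shorted operator [9], [10]. Rotating a factor of the covariance matrix against the range of the model also underlies the least squares method of Kourouklis and Paige [11]. The parametrization by an arbitrary matrix is Penrose's [12]. Our contribution is to combine these ideas into a single short proof of the results of [5]. Apart from elementary linear algebra, including basic properties of the Moore–Penrose inverse, everything used is proved here.

Section II fixes the setting. Section III decomposes the noise and solves the problem for fixed L. Section IV optimizes L, and Section V concludes.

## II. Consistent Sampling without Noise

Let $H$ be a Hilbert space with sampling functions $\psi_0,\dots,\psi_{N-1}$ spanning $V_s$ and reconstruction functions $\varphi_0,\dots,\varphi_{K-1}$ spanning $V_r$. Neither family has to be linearly independent. Define $A_s:H\to\mathbf C^N$ and $A_r^*:\mathbf C^K\to H$ by

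$$A_sf=(\langle f,\psi_n\rangle)_{n=0}^{N-1},\qquad A_r^*\boldsymbol c=\sum_{k=0}^{K-1}c_k\varphi_k .$$

A $K\times N$ matrix $X$ turns a sample vector $\boldsymbol y$ into the reconstruction $\tilde f=A_r^*X\boldsymbol y$.

We write $\mathcal R(T)$, $\mathcal N(T)$, and $T^\dagger$ for the range, null space, and Moore–Penrose inverse of a bounded operator $T$ of finite rank. Recall that $TT^\dagger$ and $T^\dagger T$ are the orthogonal projections onto $\mathcal R(T)$ and $\mathcal N(T)^\perp$, that $T^\dagger=T^*(TT^*)^\dagger$, and that $\mathcal R(TT^*)=\mathcal R(T)$. By the last fact, a matrix $\sum_j\boldsymbol a_j\boldsymbol a_j^*$ has range $\mathrm{span}\{\boldsymbol a_j\}$.

As in [5], we assume throughout that

$$V_r+V_s^\perp=H,\qquad V_0:=V_r\cap V_s^\perp\neq\{0\}. \tag{1}$$

A *complementary subspace* is a subspace $L$ with $L\dot+V_0=V_r$, where the direct sum need not be orthogonal. For such an $L$, we have $L+V_s^\perp=H$ and $L\cap V_s^\perp=L\cap V_0=\{0\}$. Let $P$ be the projection onto $L$ along $V_s^\perp=\mathcal N(A_s)$. Then

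$$Pf\ \text{ is the only element of } L \text{ with the same samples as } f. \tag{2}$$

Since $A_s^\dagger A_sf$ and $f$ have the same samples, it follows that

$$PA_s^\dagger A_s=P. \tag{3}$$

## III. Consistent Sampling with Noise

Suppose that we observe $\boldsymbol y=A_sf+\boldsymbol\varepsilon$, where

$$E\boldsymbol\varepsilon=\boldsymbol 0,\qquad E(\boldsymbol\varepsilon\boldsymbol\varepsilon^*)=Q=\sigma^2Q_0,$$

with $\sigma>0$ and $Q_0$ positive semidefinite. For real noise, $\boldsymbol\varepsilon^*$ is the transpose. We call $X$ *unbiased* if $E\tilde f=Pf$ for all $f\in H$, that is, if

$$A_r^*XA_s=P. \tag{4}$$

The variance to be minimized is then

$$J[X]=E\|\tilde f-Pf\|^2=E\|A_r^*X\boldsymbol\varepsilon\|^2 .$$

Put $\Pi=I-A_sA_s^\dagger$, and define the matrices of [5]:

$$\Psi=\Pi Q\Pi,\qquad \Phi=A_sA_s^\dagger+\Psi\Psi^\dagger,\qquad P_t=I-Q\Psi^\dagger .$$

The subspace $\mathcal R(\Psi)=\mathcal R(\Pi Q^{1/2})=\Pi\mathcal R(Q)$ is orthogonal to $\mathcal R(A_s)$. Hence $\Phi$ is the orthogonal projection onto

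$$\mathcal R(A_s)\oplus\Pi\mathcal R(Q)=\mathcal R(A_s)+\mathcal R(Q). \tag{5}$$

**Theorem 1** ([5, Theorem 1]): Assume Eq. (1) and fix a complementary subspace $L$. A matrix $X$ minimizes $J[X]$ subject to Eq. (4) if and only if

$$X=(A_r^*)^\dagger PA_s^\dagger P_t+Y-A_rA_r^\dagger Y\Phi \tag{6}$$

for some $K\times N$ matrix $Y$. The minimum is

$$J_0[L]=\sigma^2\langle PA_s^\dagger P_tQ_0,\ PA_s^\dagger P_t\rangle, \tag{7}$$

where $\langle S,T\rangle=\mathrm{tr}(T^*S)$ is the Schmidt inner product.

We first decompose the noise.

**Lemma 1:** The matrix $P_t$ fixes every vector of $\mathcal R(A_s)$. Moreover, there are vectors $\boldsymbol q_1,\dots,\boldsymbol q_N$ and an integer $0\le m\le N$ such that $Q=\sum_j\boldsymbol q_j\boldsymbol q_j^*$ and

$$\mathrm{span}\{\boldsymbol q_j\}_{j\le m}=\mathcal R(A_s)\cap\mathcal R(Q),\qquad P_t\boldsymbol q_j=\boldsymbol 0\quad(j>m). \tag{8}$$

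*Proof:* The matrix $\Psi^\dagger$ is Hermitian with range $\mathcal R(\Psi)\subset\mathcal R(\Pi)$, so $\Psi^\dagger=\Pi\Psi^\dagger\Pi$. Since $\Pi A_s=0$, the first claim follows.

Let $M=\Pi Q^{1/2}$, so that $\Psi=MM^*$. Choose an orthonormal basis $\boldsymbol u_1,\dots,\boldsymbol u_N$ of $\mathbf C^N$ whose first $m$ vectors span $\mathcal N(M)$, and put $\boldsymbol q_j=Q^{1/2}\boldsymbol u_j$. Then $\sum_j\boldsymbol q_j\boldsymbol q_j^*=Q$. A vector $\boldsymbol u$ lies in $\mathcal N(M)$ exactly when $Q^{1/2}\boldsymbol u\in\mathcal R(A_s)$, which gives the first part of Eq. (8). For $j>m$ we have $\boldsymbol u_j\perp\mathcal N(M)$, and therefore

$$Q\Psi^\dagger\boldsymbol q_j=Q^{1/2}M^*(MM^*)^\dagger M\boldsymbol u_j=Q^{1/2}M^\dagger M\boldsymbol u_j=\boldsymbol q_j. \tag{9}$$

This is the second part. ∎

*Proof of Theorem 1:* For every linear map $T:\mathbf C^N\to H$,

$$E\|T\boldsymbol\varepsilon\|^2=\langle TQ,T\rangle=\sum_j\|T\boldsymbol q_j\|^2, \tag{10}$$

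since each expression equals $\mathrm{tr}(T^*TQ)$. For $j\le m$, put $g_j=A_s^\dagger\boldsymbol q_j$, so that $\boldsymbol q_j=A_sg_j$. By Eqs. (4) and (10), every unbiased $X$ satisfies

$$J[X]=\sum_{j\le m}\|Pg_j\|^2+\sum_{j>m}\|A_r^*X\boldsymbol q_j\|^2. \tag{11}$$

The first sum does not depend on $X$.

Let $X_0=(A_r^*)^\dagger PA_s^\dagger P_t$. Since $L\subset\mathcal R(A_r^*)$, we have $A_r^*X_0=PA_s^\dagger P_t$. By Lemma 1 and Eq. (3), $X_0$ is unbiased and makes the second sum in Eq. (11) zero. Thus $X_0$ is a minimizer,

$$J_0[L]=\sum_{j\le m}\|Pg_j\|^2, \tag{12}$$

and Eq. (10) with $T=A_r^*X_0$ gives Eq. (7).

It follows that $X=X_0+Z$ is a minimizer exactly when $A_r^*Z$ vanishes on $\mathcal R(A_s)$, which expresses unbiasedness, and on all $\boldsymbol q_j$ with $j>m$. Together these span $\mathcal R(A_s)+\mathcal R(Q)$. By Eq. (5), the condition is $A_r^*Z\Phi=0$, or equivalently $A_rA_r^\dagger Z\Phi=0$. If it holds, then Eq. (6) holds with $Y=Z$. Conversely, every $Z=Y-A_rA_r^\dagger Y\Phi$ satisfies it, because $A_rA_r^\dagger$ and $\Phi$ are idempotent. ∎

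For $Q=0$, every unbiased matrix is a minimizer, $P_t=I$, and $\Phi=A_sA_s^\dagger$. The noiseless sampling theorem of [3] is thus obtained as a special case.

## IV. Minimum Variance Choice of the Subspace

We now let $L$ vary. Let $V_1$ be the orthogonal complement of $V_0$ in $V_r$. It is one of the complementary subspaces, and we denote the projection onto $V_1$ along $V_s^\perp$ by $P_1$. The vectors $\boldsymbol q_j$ and $g_j$ do not depend on $L$, so Eq. (12) can again be minimized term by term.

**Theorem 2** ([5, Theorem 2]): Assume Eq. (1). A complementary subspace $L$ minimizes $J_0[L]$ if and only if

$$L\supset L_n:=\mathcal R(P_1A_s^\dagger P_tQ_0). \tag{13}$$

The minimum is

$$\min_LJ_0[L]=\sigma^2\langle P_1A_s^\dagger P_tQ_0,\ P_1A_s^\dagger P_t\rangle. \tag{14}$$

*Proof:* The signals $Pg_j$ and $P_1g_j$ lie in $V_r$ and have the same samples. Their difference therefore lies in $V_0$ and is orthogonal to $P_1g_j$. By Eq. (12) and the Pythagorean theorem,

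$$J_0[L]=J_0[V_1]+\sum_{j\le m}\|Pg_j-P_1g_j\|^2. \tag{15}$$

Hence $V_1$ is optimal, and Eq. (7) gives Eq. (14). A subspace $L$ is optimal exactly when $Pg_j=P_1g_j$ for all $j\le m$. By Eq. (2), this says that $L$ contains every $P_1g_j$.

Finally, Lemma 1 gives $P_tQ=\sum_{j\le m}\boldsymbol q_j\boldsymbol q_j^*$, so

$$\mathcal R(P_tQ)=\mathrm{span}\{\boldsymbol q_j\}_{j\le m}=\mathcal R(A_s)\cap\mathcal R(Q). \tag{16}$$

Applying $P_1A_s^\dagger$ shows that the signals $P_1g_j$ span $L_n$. ∎

**Theorem 3** ([5, Theorem 3]): Assume Eq. (1). The complementary subspace minimizing $J_0[L]$ is unique if and only if

$$\mathcal R(P_tQ)=\mathcal R(A_s). \tag{17}$$

When it is unique, it equals $V_1$.

*Proof:* By Eq. (2), $A_s$ maps $V_1$ bijectively onto $\mathcal R(A_s)$. It sends $P_1g_j$ to $\boldsymbol q_j$, and so maps $L_n\subset V_1$ onto $\mathcal R(P_tQ)$. Thus Eq. (17) is equivalent to $L_n=V_1$.

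If $L_n=V_1$, an optimal $L$ contains $V_1$ and has the same finite dimension, so $L=V_1$. If $L_n\ne V_1$, extend a basis of $L_n$ to a basis of $V_1$, and add a nonzero element of $V_0$ to the last basis vector. The resulting vectors span a complementary subspace that contains $L_n$ and differs from $V_1$. By Theorem 2, it is a second minimizer. ∎

The bijection in this proof and Eq. (16) give a description of $L_n$ that involves no generalized inverse:

$$L_n=\{v\in V_1:\ A_sv\in\mathcal R(Q)\}.$$

Likewise, Eq. (17) says that $\mathcal R(A_s)\subset\mathcal R(Q)$. In particular, $V_1$ is the only optimal subspace whenever $Q$ is nonsingular.

As an illustration, we evaluate exactly the example simulated in [5], normalizing the bandwidth to $\Omega=\pi$. There, $\varphi_0,\dots,\varphi_4$ are orthonormal shifts of the sinc function, $\psi_n=\varphi_n$ for $n=0,1,2$, and all entries of $Q$ equal $\sigma^2$. We may take $\boldsymbol q_1=\sigma(1,1,1)^T$ and $\boldsymbol q_2=\boldsymbol q_3=\boldsymbol 0$. Then $L_n$ is spanned by

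$$g_1=P_1g_1=\sigma(\varphi_0+\varphi_1+\varphi_2).$$

With $\hat\varphi=3\varphi_3+\varphi_4$, consider

$$L_1=\mathrm{span}\{\varphi_0+\varphi_3+\varphi_4,\ \varphi_1-\varphi_3,\ \varphi_2-\varphi_4\},$$

$$L_2=\mathrm{span}\{\varphi_0+\hat\varphi,\ \varphi_1+\hat\varphi,\ \varphi_2+\hat\varphi\}.$$

(The indices $1,2,3$ printed in [5] for $L_n$ and $L_2$ should read $0,1,2$.) The subspace $L_1$ contains $g_1$, so $J_0[L_1]=3\sigma^2$. For $L_2$ we have $Pg_1-P_1g_1=3\sigma\hat\varphi$, and Eq. (15) gives $J_0[L_2]=3\sigma^2+90\sigma^2=93\sigma^2$.

## V. Conclusion

We have proved the three theorems of [5] under their original assumptions, with no rank condition on $A_s$, $A_r$, or $Q$. The argument amounts to one identity, valid for every complementary subspace $L$ and every unbiased $X$:

$$J[X]=\sum_{j\le m}\|P_1g_j\|^2+\sum_{j\le m}\|Pg_j-P_1g_j\|^2+\sum_{j>m}\|A_r^*X\boldsymbol q_j\|^2 .$$

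The first sum is unavoidable. The second vanishes exactly when $L\supset L_n$, and the third vanishes exactly when $X$ has the form of Eq. (6).
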